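# Minimax Reinforcement Learning under External Influence: Representations, Rates, and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly an agent can learn when its environment is driven by a non-Markovian stream of external events. In the model of Ayyagari, Eega and Dukkipati, an event of age $j$ changes the transition kernel by at most $M_j$, and the law of the next event by at most $N_j$, in total variation. We take finite state, action and mark spaces, with $M_j\asymp j^{-\alpha}$ and $N_j\asymp j^{-\beta}$ for arbitrary $\alpha,\beta>1$. When the event law is known and the dynamics are not, the minimax average regret on a single trajectory of length $n$ is $(\log n)^{-\kappa+o(1)}$. Here $\kappa=\alpha$ if $\alpha(\beta-1)\ge1$, and $\kappa=(\alpha-1)/(2-\beta)$ otherwise. No mixing, stationarity or positivity is assumed. If the event law is also unknown, the exponent is $\min(\alpha,\beta)$, provided that $\beta>2$ and $1/\alpha+1/\beta\le1$. The main tool is an approximation theorem for dependent event histories, proved by filtering a product of non-commuting resampling operators.

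## 1. Introduction

Reinforcement learning (RL) is usually formulated in a Markov Decision Process (MDP), whose state summarizes everything that matters about the past. An outside source of events can destroy this property. Orders arriving at an exchange move prices long after they are placed, and they also provoke further orders. Incidents on a road network slow traffic and make further incidents more likely. An agent can observe such events, but it has to learn what a long record of them means for its own decisions.

Ayyagari et al. (2023) model this situation through two summable sequences. The sequence $M_j$ bounds the effect of an event of age $j$ on the state, and $N_j$ bounds its effect on the next event. They prove that keeping only the last $T$ events loses $O\big(\sum_{j>T}(M_j+N_j)\big)$ in value. They also analyze least-squares policy iteration for given features, under a mixing assumption. They leave open whether a separately built event model can provide provably good compressed histories, and whether the mixing assumption can be replaced.

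Behind these questions lies a basic one: how much experience does learning in this model require? A table indexed by $T$ events has exponentially many entries, so $n$ observations support a window of length about $\log n$. For $M_j\asymp j^{-\alpha}$ and $N_j\asymp j^{-\beta}$, the truncation bound then gives an error of order $(\log n)^{1-\min(\alpha,\beta)}$. We show that the best achievable rate is faster, and that it depends on how the two kinds of memory interact.

**Contributions.**

**(1)** For a known event law, we find the minimax regret exponent for all $\alpha,\beta>1$ (Theorem 1). There is a phase transition on the curve $\alpha(\beta-1)=1$. Above it, dependent events are no harder than independent ones, up to a power of $\log\log n$. Below it, they are strictly harder, and our bounds match up to constants.

**(2)** From the event law alone, we construct features of the history that approximate every admissible transition kernel (Theorem 2). The event process may mix arbitrarily slowly, or not at all.

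**(3)** We construct an event process with summable influences that reproduces a long error-correcting sequence. It attains the slower rate below the curve (Lemma 7).

**(4)** When the event law is unknown as well, we show that the exponent is $\min(\alpha,\beta)$ for $\beta>2$ and $1/\alpha+1/\beta\le1$ (Theorem 8). This improves on the truncation bound by a full power of $\log n$.

## 2. Preliminaries and Notation

The state space $\mathcal S$, action space $\mathcal A$ and mark space $\mathcal X$ are finite, with at least two elements each. Put $q=|\mathcal X|$ and fix a mark $0\in\mathcal X$. A *history* is a sequence $x=(x_1,x_2,\dots)\in\mathcal X^{\mathbb N}$, listed from newest to oldest.

At time $t$ the agent observes the augmented state $\bar s_t=(s_t,H_t)$ and chooses $a_t$. Then
$$s_{t+1}\sim Q_{H_t}(\cdot\mid s_t,a_t),\qquad X_{t+1}\sim g(\cdot\mid H_t)$$
are drawn conditionally independently, and $H_{t+1}=(X_{t+1},H_t)$. The reward is $r_t=r(s_t,a_t,s_{t+1})\in[0,1]$, where $r$ is known. The initial state $\bar s_0$ is arbitrary, and there are no resets. We write $P_g$ for the transition kernel of the chain $(H_t)$.

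For a discount factor $\gamma\in(0,1)$, let $V^\pi$ and $V^*$ be the value functions on augmented states. The gap of an action and the regret are
$$\Delta(\bar s,a)=V^*(\bar s)-\mathsf E\big[r+\gamma V^*(\bar s')\mid\bar s,a\big]\ge0,\qquad \mathrm{Reg}_n=\mathsf E\sum_{t=0}^{n-1}\Delta(\bar s_t,a_t).$$
The agent's loss in discounted value at time $t$ is the conditional expectation of $\sum_{j\ge0}\gamma^j\Delta(\bar s_{t+j},a_{t+j})$. Summing these losses instead of the gaps therefore gives the same rates.

Unless stated otherwise, the positive constants $c,C$ may depend on $\gamma$, the sizes of the three spaces, and the parameters of the assumptions below. All statements involving $n$ are for $n$ sufficiently large in terms of these quantities.

## 3. Learning under a Temporal Process

Fix $\alpha,\beta>1$ and $K\ge1$. Put $M_j=Kj^{-\alpha}$ and $N_j=Kj^{-\beta}$. We assume the following for all histories $x,y$ and all $s,a$.

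**(A1)** $\ \mathsf{TV}\big(Q_x(\cdot\mid s,a),Q_y(\cdot\mid s,a)\big)\le\sum_{j:\,x_j\ne y_j}M_j$.

**(A2)** $\ \mathsf{TV}\big(g(\cdot\mid x),g(\cdot\mid y)\big)\le\sum_{j:\,x_j\ne y_j}N_j$.

These are the influence conditions of Ayyagari et al. (2023), in the summed form that their proofs use. Some conclusions become slightly sharper under an optional positivity condition.

**(P)** Every entry of $g$ is at least a fixed $g_{\min}\in(0,1/(2q)]$.

Let $\mathcal R_n$ be the minimax value of $\mathrm{Reg}_n/n$ over all models satisfying (A1) and (A2), for agents that are given $g$ but not $Q$. When (P) is imposed, we restrict the models accordingly. Define
$$\kappa=\begin{cases}\alpha,&\alpha(\beta-1)\ge1,\\[2pt] \dfrac{\alpha-1}{2-\beta},&\alpha(\beta-1)<1.\end{cases}$$
The *exact cases* are $\alpha(\beta-1)<1$, and $\alpha(\beta-1)>1$ with (P). Put
$$\epsilon_n(\alpha)=\begin{cases}(\log n)^{-\kappa}&\text{in the exact cases},\\ (\log n/\log\log n)^{-\alpha}&\text{otherwise.}\end{cases}$$

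**Theorem 1.** *For all $\alpha,\beta>1$, we have $\mathcal R_n\le C\epsilon_n(\alpha)$. Conversely:*

1. *$\mathcal R_n\ge c(\log n)^{-\alpha}$. This holds even if $g$ is fixed to be any one kernel satisfying (A2) and (P).*
2. *If $\beta<2$, the number of marks is at least an absolute constant $q_0$, and (P) is not imposed, then $\mathcal R_n\ge c(\log n)^{-(\alpha-1)/(2-\beta)}$.*

Thus, under (A1) and (A2) alone and for $q\ge q_0$, reaching average regret $\epsilon$ takes $\exp(\tilde\Theta(\epsilon^{-1/\kappa}))$ steps. When $\alpha=\beta$, the transition occurs at the golden ratio.

### 3.1 Example

A discrete-time Hawkes process has $\mathcal X=\{0,1\}$ and $g(1\mid x)=\theta_0+\sum_{j\ge1}\theta_jx_j$, where $\theta_j\ge0$, $\theta_0>0$ and $\sum_{j\ge0}\theta_j<1$. It satisfies (P), and it satisfies (A2) if $\theta_j\le Kj^{-\beta}$. For every such process with $\beta>1+1/\alpha$, the minimax average regret is of order exactly $(\log n)^{-\alpha}$.

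## 4. Guarantees for Compressed Event Histories

Let $\mathcal F_\alpha$ be the set of functions $f:\mathcal X^{\mathbb N}\to[0,1]$ with $|f(x)-f(y)|\le\sum_{j:\,x_j\ne y_j}M_j$. By (A1), every function $x\mapsto Q_x(s'\mid s,a)$ belongs to $\mathcal F_\alpha$.

**Theorem 2.** *Let $0<\epsilon<1/2$, and let $L$ be the least power of two with $L\ge\epsilon^{-1/(\alpha-1)}$. Let $g$ satisfy (A2), and let $\mu=\mu_0P_g^L$ for an arbitrary law $\mu_0$. There is a linear space $\Phi$ of functions of $(x_1,\dots,x_L)$ such that*
$$\sup_{f\in\mathcal F_\alpha}\ \inf_{\phi\in\Phi}\|f-\phi\|_{L^2(\mu)}\le C\epsilon,\qquad
\log\dim\Phi\le\begin{cases}C\epsilon^{-1/\kappa}&\text{in the exact cases},\\ C\epsilon^{-1/\alpha}\log(1/\epsilon)&\text{otherwise.}\end{cases}$$

For comparison, take fair binary events and $f(x)=c\sum_jj^{-\alpha}x_j$. Every function of the last $T$ events is at distance at least $cT^{1/2-\alpha}$ from $f$. With as many features as a table over those events has entries, Theorem 2 achieves error $O(T^{-\alpha})$ on all of $\mathcal F_\alpha$.

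The proof takes place on a finite space. Under $\mu$, the law of $(x_1,\dots,x_L)$ is a mixture of the laws obtained by running $g$ for $L$ steps from a fixed history. By Carathéodory's theorem, the same law is a finite mixture of this kind. Denote the starting history in that mixture by $x_\infty$. Let $\Omega$ be the support of $(x_1,\dots,x_L,x_\infty)$, and write $\mu$ also for the law on $\Omega$.

A *block* is either $\{\infty\}$ or a dyadic interval
$$I_{\ell,i}=\{(i-1)\ell+1,\dots,i\ell\},\qquad \ell=1,2,4,\dots,L,\quad 1\le i\le L/\ell.$$
There are $2L$ blocks. We regard $\{\infty\}$ as the oldest block and assign it length $L$.

For a block $I$, let $I^-$ and $I^+$ be the sets of newer and older coordinates. Let $E_I$ be conditional expectation given all coordinates outside $I$, and put
$$\xi_I(x)=\frac{\mu(x_I\mid x_{I^-},x_{I^+})}{\mu(x_I\mid x_{I^+})}=\frac{\mu(x_{I^-}\mid x_I,x_{I^+})}{\mu(x_{I^-}\mid x_{I^+})}.$$
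This ratio measures how much later events reveal about the block. The next lemma, proved in Appendix A, is the only consequence of (A2) that we need here.

**Lemma 3.** *Let $b(\ell)=q\sum_{j\ge1}\min(j,\ell)N_j$. Every block $I$ of length $\ell$ satisfies $\mathsf E_\mu\xi_I\le e^{b(\ell)}$. Under (P), $\xi_I\le e^{b(\ell)/(qg_{\min})}$ everywhere.*

**Proof of Theorem 2.** If $\beta\ge2$, lower it to a value in $(1+1/\alpha,2)$. This preserves (A2) and does not change the claim. We may therefore assume that $\beta<2$, so that $b(\ell)\le C\ell^{2-\beta}$.

Replacing $f(x)$ by $f(x_1,\dots,x_L,0,0,\dots)$ changes it by at most $C\epsilon$. So we may also assume that $f$ depends on the first $L$ coordinates only. Norms below are those of $L^2(\Omega,\mu)$.

*Step 1: weights.* Put $w_\ell=b(\ell)+\log(8L^3/\epsilon^2)$. Under (P), use $w_\ell=1+b(\ell)/(qg_{\min})$ instead. In both cases $w_\ell$ is at least $1$ and nondecreasing in $\ell$. Define
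$$G=\{x\in\Omega:\ \xi_I(x)\le e^{w_{|I|}}\text{ for every block }I\}.$$
Lemma 3 and Markov's inequality give
$$2L\sqrt{\mu(G^c)}\le\epsilon.\tag{1}$$

Next put
$$m_\ell=\big\lceil(\epsilon\ell^{\alpha-1})^{-1/\alpha}\big\rceil,\qquad T=\sum_\ell w_\ell m_\ell,$$
where $\ell$ ranges over the powers of two up to $L$. The number inside the ceiling is at least $1/2$, so
$$T\le C\epsilon^{-1/\alpha}\Big(\log(1/\epsilon)+\sum_\ell\ell^{\,1/\alpha-(\beta-1)}\Big).\tag{2}$$
The logarithm is absent under (P).

The sum in (2) is bounded if $\alpha(\beta-1)>1$, and it is $O(\log L)$ if $\alpha(\beta-1)=1$. If $\alpha(\beta-1)<1$, it is of the order of its last term, and $T\le CL^{2-\beta}\le C\epsilon^{-1/\kappa}$. It therefore suffices to construct $\Phi$ with $\log\dim\Phi\le CT$.

Call $I=I_{\ell,i}$ *active* if $i>m_\ell$, and in that case give it the price
$$v_I=w_\ell+2\log(i/m_\ell).$$
The interval $\{1,\dots,L\}$ is not active. For active $I$, the total influence $M(I)=\sum_{j\in I}M_j$ is at most $C\ell^{1-\alpha}i^{-\alpha}$. Summing over active intervals, we obtain
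$$\sum_Ie^{-v_I}\le\sum_\ell m_\ell\le T,\qquad 
\sum_Iv_IM(I)\le C\sum_\ell w_\ell\,\ell^{1-\alpha}m_\ell^{1-\alpha}\le C\epsilon T.\tag{3}$$

*Step 2: an operator that nearly fixes $f$.* Order the active intervals so that $I$ precedes $I'$ when $I\subsetneq I'$, or when $I$ is entirely older than $I'$. For real $\theta$, define
$$U(\theta)=E_{\{\infty\}}\mathbf 1_G\prod_{I\text{ active}}\Big[\big(E_I+e^{\mathrm i\theta v_I}(\mathrm{Id}-E_I)\big)\mathbf 1_G\Big].$$
The factors appear from left to right in this order, and $\mathbf 1_G$ acts by multiplication.

Each $E_I$ is an orthogonal projection, so $E_I+e^{\mathrm i\theta v_I}(\mathrm{Id}-E_I)$ is unitary. For any contractions $B_1,\dots,B_p$, telescoping gives
$$\|B_1\cdots B_pf-f\|\le\sum_j\|B_jf-f\|.$$
Moreover, $\|f-E_If\|\le M(I)$, $E_{\{\infty\}}f=f$, and $\|\mathbf 1_Gf-f\|\le\sqrt{\mu(G^c)}$. Hence (1) and (3) yield
$$\|U(\theta)f-f\|\le\epsilon+C|\theta|\epsilon T.\tag{4}$$

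Expanding the product gives $U(\theta)=\sum_Se^{\mathrm i\theta v(S)}A_S$. Here $S$ ranges over sets of active intervals, $v(S)=\sum_{I\in S}v_I$, and $A_S$ is the term that uses $\mathrm{Id}-E_I$ for $I\in S$ and $E_I$ otherwise.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\psi(0)=1$. Write $\psi(u)=\int e^{\mathrm i\theta u}\hat\psi(\theta)\,d\theta$, and define
$$J=\sum_S\psi\big(v(S)/T\big)A_S=\int\hat\psi(\theta)\,U(\theta/T)\,d\theta.$$
Since $\int\hat\psi=1$ and $\hat\psi$ decays rapidly, (4) gives
$$\|Jf-f\|\le C\epsilon.\tag{5}$$

*Step 3: the entries of $J$.* Viewing $J$ as a matrix on $\Omega$, we claim that
$$\Xi:=\sum_y\max_x|J(x,y)|\le e^{8T}q^{2T}.\tag{6}$$

For a set $R$ of active intervals, let $W_R$ be defined like $A_R$, but with $\mathrm{Id}$ in place of $\mathrm{Id}-E_I$. Its entries are nonnegative, and $A_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}W_R$. Only sets with $v(S)\le T$ contribute to $J$. By (3), the number of contributing pairs $R\subseteq S$ is at most
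$$e^T\prod_I(1+2e^{-v_I})\le e^{3T}.$$
So it is enough to show that $\sum_y\max_xW_R(x,y)\le e^{5T}q^{2T}$ whenever $v(R)\le T$.

Call an interval *skipped* if it is inactive or belongs to $R$. The weights $w_{|I|}$ of the skipped intervals sum to at most $2T$. Let $\mathcal B$ consist of $\{\infty\}$ and the maximal intervals that are not skipped. These blocks are disjoint, and each interval in $\mathcal B$ is one half of a skipped interval. Therefore
$$\sum_{I\in\mathcal B}w_{|I|}\le4T+w_L\le5T.$$
Every coordinate not covered by $\mathcal B$ is a skipped singleton, so there are at most $2T$ such coordinates.

In the product $W_R$, delete every indicator except those immediately following an $E_I$ with $I\in\mathcal B$. This can only increase the entries. The active subintervals of $I$ come immediately before $I$ in our order, and $E_{I'}E_I=E_I$ for $I'\subset I$. Thus, entrywise,
$$W_R\le\prod_{I\in\mathcal B}(E_I\mathbf 1_G),$$
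with the blocks listed from oldest to newest.

The right side is the kernel of a chain that resamples these blocks in turn, and is killed when a step ends outside $G$. There is at most one path from $x$ to $y$. After the step for $I$, its state $z$ agrees with $y$ on $I\cup I^+$. The weight of that step is
$$\mathbf 1_G(z)\,\xi_I(z)\,\mu(y_I\mid y_{I^+})\le e^{w_{|I|}}\mu(y_I\mid y_{I^+}).$$
Consequently,
$$W_R(x,y)\le e^{5T}\prod_{I\in\mathcal B}\mu(y_I\mid y_{I^+})\qquad\text{for every }x.$$
Sum over $y$, starting from the newest coordinate. Each block in $\mathcal B$ contributes a factor of at most $1$, and each uncovered coordinate a factor of at most $q$. This proves (6).

*Step 4: the features.* If $\Xi=0$, then (5) already proves the theorem. Otherwise, let $\nu(y)=\max_x|J(x,y)|/\Xi$. As an operator from $L^2(\nu)$ to $L^2(\mu)$, the matrix $J$ has kernel $J(x,y)/\nu(y)$, which is bounded by $\Xi$. Its Hilbert–Schmidt norm is therefore at most $\Xi$.

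Put $d=\lceil\Xi^2/\epsilon^2\rceil$. All singular values after the first $d$ are at most $\epsilon$. Since $\|f\|_{L^2(\nu)}\le1$, the function $Jf$ is within $\epsilon$ of the span of the first $d$ left singular vectors. This span does not depend on $f$.

Let $\Phi$ be its image under $E_{\{\infty\}}$, which is a contraction that fixes $f$. By (5), $f$ is within $C\epsilon$ of $\Phi$. Finally, (6) and $T\ge\epsilon^{-1/\alpha}$ give $\log d\le CT$. $\blacksquare$

Call a pair $(g,\mu)$ *$n$-stationary* if $g$ satisfies (A2) and $\mathsf{TV}(\mu P_g,\mu)\le1/n$. The occupation law
$$\mu_n=\frac1n\sum_{t<n}\mathrm{Law}(H_t)$$
always has this property, because $\mu_nP_g-\mu_n$ telescopes. It does not depend on the agent.

**Corollary 4.** *Let $(g,\mu)$ be $n$-stationary. The kernels satisfying (A1) can be partitioned into at most $\exp(n^{1/3})$ classes so that any two kernels in one class satisfy*
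$$\int\max_{s,a}\mathsf{TV}\big(Q_x(\cdot\mid s,a),Q'_x(\cdot\mid s,a)\big)\,d\mu(x)\le C\epsilon_n(\alpha).$$
*The same holds for event kernels satisfying (A2), with $\epsilon_n(\beta)$ on the right.*

**Proof.** Apply Theorem 2 to $\mu P_g^L$, with $\epsilon$ a sufficiently large constant multiple of $\epsilon_n(\alpha)$. Then $d=\dim\Phi\le n^{1/4}$. The projections of $\mathcal F_\alpha$ onto $\Phi$ lie in the unit ball, which is covered by $(3/\epsilon)^d$ balls of radius $\epsilon$. This partitions $\mathcal F_\alpha$ into classes of $L^2(\mu P_g^L)$-diameter $O(\epsilon)$.

Since $\mathsf{TV}(\mu P_g^L,\mu)\le L/n\le\epsilon$, these classes have $L^1(\mu)$-diameter $O(\epsilon)$. Apply the partition to each entry of the kernel. For event kernels, take $\alpha=\beta$. $\blacksquare$

## 5. A Policy Aggregation Algorithm

Algorithm 1 takes a list of at most $e^{\sqrt n}$ models and competes with their optimal policies. It divides the trajectory into episodes for its own bookkeeping, without resetting the environment.

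> **Algorithm 1: Policy Aggregation**
>
> Let $\Pi$ contain one deterministic optimal policy for each listed model. Set
> $$m=\Big\lfloor\frac{\log n}{16\log|\mathcal A|}\Big\rfloor,\qquad\eta=n^{-1/16},\qquad B=\frac{m|\mathcal A|^m}{\eta},\qquad\lambda=\frac{n^{-1/4}}B.$$
> In episode $k=1,2,\dots$, which starts at time $t_k$:
>
> 1. With probability $\eta$, explore by playing uniformly random actions throughout the episode. Otherwise, follow a policy drawn from $p_k(\pi)\propto\exp\big(\lambda\sum_{i<k}\hat r_i(\pi)\big)$.
> 2. After each step, end the episode independently with probability $1-\gamma$.
> 3. If the episode did not explore, set $\hat r_k=0$. Otherwise, set
> $$\hat r_k(\pi)=\frac1\eta\sum_{0\le j<\min(m,\,t_{k+1}-t_k)}|\mathcal A|^{j+1}\,r_{t_k+j}\,\mathbf 1\{a_t=\pi(\bar s_t)\text{ for }t_k\le t\le t_k+j\}.$$

### 5.1 Analysis

Because the agent cannot affect the events, a model only needs to be accurate on average under $\mu_n$. The following lemma is proved in Appendix B.

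**Lemma 5.** *For any listed model $(\hat Q,\hat g)$, put*
$$e(x)=\max_{s,a}\mathsf{TV}\big(Q_x(\cdot\mid s,a),\hat Q_x(\cdot\mid s,a)\big)+\mathsf{TV}\big(g(\cdot\mid x),\hat g(\cdot\mid x)\big).$$
*Then Algorithm 1 satisfies*
$$\frac{\mathrm{Reg}_n}{n}\le\frac2{1-\gamma}\int e\,d\mu_n+Cn^{-c}.$$

**Proof of the upper bound in Theorem 1.** The agent knows $g$ and $H_0$, and hence $\mu_n$. List one model $(\hat Q,g)$ for each class in Corollary 4, and apply Lemma 5. $\blacksquare$

## 6. Lower Bounds on the Sample Complexity

We use the actions $\pm1$. Any further actions are duplicates, and any unused states are unreachable. Let $\iota$ map histories to a finite set of labels. Call time $t$ *fresh* if $\iota(H_t)$ differs from $\iota(H_0),\dots,\iota(H_{t-1})$.

**Lemma 6.** *Consider models indexed by the assignments $\sigma$ of a sign to each label. Suppose that the one-step law from $(s,x)$ depends on $\sigma$ only through $\sigma(\iota(x))$, and that the action $-\sigma(\iota(x))$ has gap $2h(x)$. If $\sigma$ is uniformly random and hidden from the agent, the expected regret is at least*
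$$\sum_{t<n}\mathsf E\big[h(H_t)\mathbf 1\{t\text{ is fresh}\}\big].$$

**Proof.** At a fresh time, the likelihood of the observations so far does not involve $\sigma(\iota(H_t))$. That sign is therefore conditionally uniform, and the agent chooses its negative with probability $1/2$. $\blacksquare$

For $0\le h\le1/2$, one such family has states $\{0,1\}$, reward $r(s,a,s')=s'$, and
$$Q^\sigma_x(1\mid s,a)=\tfrac12+a\,\sigma(\iota(x))\,h(x).\tag{7}$$
Its optimal value does not depend on $s$, so the gap of the wrong action is $2h(x)$.

**Proof of Theorem 1(1).** Put $m=\lceil2g_{\min}^{-1}\log n\rceil$, $\iota(x)=(x_1,\dots,x_m)$ and $h=m^{-\alpha}/2$. Then (7) satisfies (A1).

Let $t\ge m$ and $t'<t$. The equality $\iota(H_t)=\iota(H_{t'})$ requires each of $m$ successive marks to equal a previously determined mark. Its probability is at most $(1-g_{\min})^m\le n^{-2}$. Each time $m\le t<n$ is thus fresh with probability at least $1-1/n$, and Lemma 6 finishes the proof. $\blacksquare$

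For the second lower bound, we need an event process whose histories visit many well separated clusters. For an integer $L\ge2$, put
$$\omega_j=\frac1L\Big(1-\frac1L\Big)^{j-1},\qquad\|z\|_1=\sum_{j\ge1}\omega_j|z_j|.$$
These weights sum to one. For every fixed $a>0$, they satisfy
$$\omega_j\le C_aL^{a-1}j^{-a}.\tag{8}$$
The construction below is given in Appendix C.

**Lemma 7.** *There are an absolute constant $\rho\in(0,1)$ and a fixed finite set $\mathcal Z\subset[-1,1]$ with the following property. For $1<\beta<2$, one can find an integer $L\asymp(\log n)^{1/(2-\beta)}$, an event kernel on marks $(z,y)\in\mathcal Z\times\{0,1\}$ satisfying (A2), an initial history, and finitely many centres in $[-1,1]^{\mathbb N}$, such that:*

1. *The centres are at mutual $\|\cdot\|_1$-distance greater than $2\rho$.*
2. *The $y$-components are independent fair bits, independent of the $z$-components.*
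3. *With probability at least $1/2$, the history $Z_t$ of $z$-components is within $\rho/2$ of a centre for at least $cn$ times $t<n$, and is within $\rho$ of any one centre for at most $L$ times $t<n$.*

**Proof of Theorem 1(2).** Take $q_0=2|\mathcal Z|$. Any further marks are never generated, and are treated as copies of a fixed mark.

Write a history as $x=(z,y)$, and put $m=\lceil\log_2(2L)\rceil$. If $z$ is within $\rho$ of a centre $z^*$, set
$$\iota(x)=(z^*,y_1,\dots,y_m),\qquad h(x)=c_1L^{1-\alpha}\big(\rho-\|z-z^*\|_1\big).$$
All other histories receive one extra label and $h=0$.

Since the centres are separated, $\sigma(\iota(x))h(x)$ is $c_1L^{1-\alpha}$-Lipschitz in $z$ for every $\sigma$ and $y$. By (8), the influence of $z_j$ is at most $j^{-\alpha}/2$ if $c_1$ is small enough. Changing $y_1,\dots,y_m$ changes the function by at most $2c_1L^{1-\alpha}\le m^{-\alpha}/2$. Hence (7) satisfies (A1).

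Condition on a path of $z$-components with property 3. A time $t\ge m$ at which $Z_t$ is within $\rho/2$ of a centre fails to be fresh with probability at most $L2^{-m}\le1/2$. At such a time, $h(H_t)\ge c_1\rho L^{1-\alpha}/2$. Lemma 6 gives
$$\mathcal R_n\ge cL^{1-\alpha}\asymp(\log n)^{-(\alpha-1)/(2-\beta)}.\qquad\blacksquare$$

## 7. Learning with an Unknown Event Process

Let $\overline{\mathcal R}_n$ be the minimax average regret when neither $Q$ nor $g$ is given. The features of Theorem 2 depend on the event law, while learning that law at the best rate calls for those same features. We break this circle by successive refinement.

**Theorem 8.** *Let $\beta>2$, $1/\alpha+1/\beta\le1$ and $|\mathcal S|\ge4$. Then*
$$c(\log n)^{-\min(\alpha,\beta)}\le\overline{\mathcal R}_n\le C\Big(\frac{\log n}{\log\log n}\Big)^{-\min(\alpha,\beta)}.$$
*Under (P), $\overline{\mathcal R}_n\asymp(\log n)^{-\min(\alpha,\beta)}$.*

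**Proof.** *Upper bound.* For laws $\mu,\mu'$ on histories, let $\tau_\ell$ be the total variation distance between their marginals on the first $\ell$ coordinates, with $\tau_0=0$. Put
$$D_a(\mu,\mu')=\sum_{\ell\ge1}\ell^{-a}\tau_\ell.$$
For a function $f$, write $f_\ell(x)=f(x_1,\dots,x_\ell,0,0,\dots)$. If $a>1$ and $|f(x)-f(y)|\le C\sum_{j:\,x_j\ne y_j}j^{-a}$, then $f=f_0+\sum_{\ell\ge1}(f_\ell-f_{\ell-1})$, and so
$$\Big|\int f\,d\mu-\int f\,d\mu'\Big|\le2C\,D_a(\mu,\mu').\tag{9}$$

Let $\epsilon=\epsilon_n(\beta)$. Consider a class of $n$-stationary pairs whose laws have $D_\beta$-diameter at most $\delta$. Under (P), include only kernels satisfying (P). Fix a member $(g_0,\mu_0)$, and split the class according to two pieces of data:

- the class of $g$ in Corollary 4, applied to $(g_0,\mu_0)$;
- the marginal of $\mu$ on the first $m=\lfloor\log n/(4\log q)\rfloor$ coordinates, with its probabilities rounded down to multiples of $n^{-2}$.

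This creates at most $\exp(2n^{1/3})$ subclasses.

Let $(g,\mu)$ and $(g',\mu')$ belong to one subclass. Corollary 4 and (9) give
$$\int\mathsf{TV}\big(g(\cdot\mid x),g'(\cdot\mid x)\big)\,d\mu(x)\le C(\epsilon+\delta).\tag{10}$$
Let $A$ be an event depending on the first $\ell+1$ coordinates, and put $f(x)=P_{g'}(x,A)$. Then $0\le f_\ell\le1$, and $|f_j-f_{j-1}|\le N_j$ for $j>\ell$. It follows that
$$|\mu P_{g'}(A)-\mu'P_{g'}(A)|\le\tau_\ell+2K\delta.$$
Together with (10) and $n$-stationarity, this gives $\tau_{\ell+1}\le\tau_\ell+C(\epsilon+\delta)$. Hence
$$\tau_\ell\le C\ell(\epsilon+\delta)\qquad\text{for all }\ell.\tag{11}$$
The rounding also ensures that $\tau_\ell\le1/n$ for $\ell\le m$. Since $\beta>2$,
$$D_\beta(\mu,\mu')\le C/n+Cm^{2-\beta}(\epsilon+\delta)\le\tfrac12(\epsilon+\delta).$$

Start from the class of all pairs, whose diameter is at most $\sum_\ell\ell^{-\beta}$. After $\lceil\log_2n\rceil$ rounds, every class has diameter at most $2\epsilon$. After one further round, (10) and (11) hold within every class with $\delta=2\epsilon$. In particular,
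$$D_\alpha(\mu,\mu')\le\sum_\ell\ell^{-\alpha}\min(1,C\ell\epsilon)\le
\begin{cases}C\epsilon,&\alpha>2,\\ C\epsilon\log(1/\epsilon),&\alpha=2,\\ C\epsilon^{\alpha-1},&\alpha<2.\end{cases}$$
Because $\beta>2$ and $\beta(\alpha-1)\ge\alpha$, each bound is $O(\epsilon_n(\alpha)+\epsilon_n(\beta))$.

From every final class, choose a pair $(\hat g,\hat\mu)$. List $(\hat Q,\hat g)$ for one representative $\hat Q$ of each class that Corollary 4 provides for this pair. The list has at most $\exp(Cn^{1/3}\log n)\le e^{\sqrt n}$ members, and it does not depend on the true model.

The true pair $(g,\mu_n)$ lies in some final class. By (9) and (10), some listed model has $\int e\,d\mu_n\le C(\epsilon_n(\alpha)+\epsilon_n(\beta))$. Lemma 5 gives the upper bounds.

*Lower bound.* Theorem 1(1) gives $c(\log n)^{-\alpha}$. It remains to obtain $c(\log n)^{-\beta}$.

Let $\chi$ equal $1$ on one mark, $-1$ on another, and $0$ elsewhere. Put $m=\lceil4q\log n\rceil$, $\iota(x)=(x_1,\dots,x_m)$ and $\theta=m^{-\beta}/(2q)$. The kernels
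$$g^\sigma(y\mid x)=1/q+\theta\,\sigma(\iota(x))\,\chi(y)$$
satisfy (A2) and (P).

Use states $(u,v)\in\{\pm1\}\times\{0,1\}$. Under action $a$, set $u'=a$, and let $v'=1$ with probability $(1+u\chi(x_1))/2$. The reward is $v'$. Assumption (A1) holds because $M_1\ge1$.

An action affects only the reward one step later, and the action $-\sigma(\iota(x))$ has gap $2\gamma\theta$. As in Theorem 1(1), each time $m\le t<n$ is fresh with probability at least $1-1/n$. Apply Lemma 6. $\blacksquare$

## 8. Related Work

Ayyagari et al. (2023) introduced the model and proposed using an event model to compress histories. Their bounds leave the approximation error of the features as a separate term, and they do not give lower bounds. Maran et al. (2026) obtain square-root regret when the exogenous process is a finite Markov chain. Leon and Kara (2026) study finite-memory approximations for control with dependent noise.

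The closest statistical results concern Lipschitz regression with infinitely many inputs. Adcock et al. (2025) prove that algebraic rates are impossible in that problem. Liu (2026) finds the sharp logarithmic rates for known product laws, by truncating an orthogonal expansion according to a weighted degree. Bizeul and Klartag (2025) treat log-concave laws in finite dimension. These works use Euclidean Lipschitz conditions, whereas ours is coordinatewise.

For independent events, the exponent $\alpha$ in Theorem 2 can be obtained by a truncation like Liu's, applied to the decomposition of Efron and Stein (1981). Liu notes that correlated non-Gaussian inputs would need a replacement for the product basis. Our operator $J$ serves that purpose for every law generated under (A2). The lower bound in Theorem 1(2) shows that dependence can change the exponent.

In sequential prediction, Wu et al. (2018) study the redundancy of sources with unbounded memory under continuity conditions. Aggarwal (2026) determines the minimax regret when the log-odds are linear in past inputs. We impose no such linear structure.

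Several ingredients of our proofs are borrowed. Averaging against a band-limited kernel is the classical route to Jackson's inequality (DeVore and Lorentz, 1993). The sums of maxima in Lemma 3 and (6) are Shtarkov sums (Shtarkov, 1987). Measuring what the remaining coordinates reveal about each block is inspired by the use of dual total correlation in Austin (2020). Algorithm 1 combines exponential weighting over policies (Auer et al., 2002), trajectory reweighting (Kearns et al., 1999), and the simulation argument of Kearns and Singh (2002). The sign sequence in Appendix C is a robust positioning sequence in the sense of Berkowitz and Kopparty (2016).

## 9. Outlook

Polynomially decaying influence makes the finite model learnable without mixing, but does not allow polynomial sample complexity. Faster learning requires further structure in the effect of events. For continuous marks, some additional regularity is needed even for learnability: Lemma 6 gives linear regret when the labels are a sufficiently fine partition of one uniformly distributed mark.

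Several questions remain open. Outside the exact cases, our bounds differ by a power of $\log\log n$. We have not determined the exponent for an unknown event law outside the range of Theorem 8. We also do not know whether the slower phase occurs for binary marks or under (P). Finally, our results are statistical. Algorithm 1 enumerates a very large list, and we do not give an efficient way to attain these rates.

## Appendix A. Proof of Lemma 3

Using the second expression for $\xi_I$, and bounding one factor by its maximum, we get
$$\mathsf E[\xi_I\mid x_{I^+}]
=\sum_{x_{I^-}}\sum_{x_I}\mu(x_I\mid x_{I^+})\frac{\mu(x_{I^-}\mid x_I,x_{I^+})^2}{\mu(x_{I^-}\mid x_{I^+})}
\le\sum_{x_{I^-}}\max_{x_I}\mu(x_{I^-}\mid x_I,x_{I^+}).$$
The last conditional probability equals $\prod_{i\in I^-}g(x_i\mid x_{i+1},\dots,x_L,x_\infty)$.

By (A2), changing $x_I$ changes the $i$th factor by at most $\eta_i$. Here $\eta_i=\sum_{j\in I}N_{j-i}$ for an interval, and $\eta_i=\sum_{j>L}N_{j-i}$ for $I=\{\infty\}$. Thus, for any values of the other coordinates,
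$$\sum_{x_i}\max_{x_I}g(x_i\mid x_{i+1},\dots,x_L,x_\infty)\le1+q\eta_i.$$
Bound the maximum of the product by the product of the maxima, and sum over $x_1,x_2,\dots$ in that order. The result is at most $\exp(q\sum_i\eta_i)$. Each $N_j$ occurs at most $\min(j,\ell)$ times in $\sum_i\eta_i$, which proves the first claim.

Under (P), changing $x_I$ multiplies the product by at most $\prod_i(1+\eta_i/g_{\min})$. The denominator of $\xi_I$ is an average of such products, which proves the second claim. $\blacksquare$

## Appendix B. Proof of Lemma 5

Let $\hat V$ and $\hat\pi\in\Pi$ be the optimal value and policy of the listed model. From $(s,x)$, under any action, the true and listed one-step laws differ by at most $e(x)$ in total variation. Their expectations of $r+\gamma\hat V$ therefore differ by at most $e(x)/(1-\gamma)$.

Writing $\mathcal T^\pi$ for the true Bellman operator of $\pi$, we obtain
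$$\mathcal T^{\pi^*}\hat V\le\hat V+\frac e{1-\gamma},\qquad\mathcal T^{\hat\pi}\hat V\ge\hat V-\frac e{1-\gamma}.$$
Iterate these inequalities. The history follows $P_g$ under both policies, so
$$(V^*-V^{\hat\pi})(s,x)\le\frac2{1-\gamma}\sum_{j\ge0}\gamma^jP_g^je(x).\tag{12}$$

An episode lasts more than $j$ steps with probability $\gamma^j$. If it follows $\pi$, its expected sum of gaps is therefore $(V^*-V^\pi)(\bar s_{t_k})$. Since gaps are nonnegative, we may bound the regret by completing all episodes with $t_k<n$.

Given the past at the start of episode $k$, the mean of $\hat r_k(\pi)$ is the expected discounted reward of $\pi$ over $m$ steps. This is below $V^\pi(\bar s_{t_k})$ by at most $\gamma^m/(1-\gamma)$. Also, $0\le\hat r_k\le B$.

For at most $n$ rounds with gains in $[0,B]$, the exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that
$$\sum_{k:\,t_k<n}\Big(\hat r_k(\hat\pi)-\sum_\pi p_k(\pi)\hat r_k(\pi)\Big)\le\frac{\log|\Pi|}\lambda+\frac{\lambda nB^2}8\le2Bn^{3/4}.$$
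The event $\{t_k<n\}$ is known when episode $k$ starts. Taking expectations and including the cost of exploration gives
$$\mathrm{Reg}_n\le\mathsf E\sum_{k:\,t_k<n}(V^*-V^{\hat\pi})(\bar s_{t_k})+\frac{n(\eta+\gamma^m)}{1-\gamma}+2Bn^{3/4}.$$
Since $B\le mn^{1/8}$, the last two terms are $O(n^{1-c})$.

Each time $t\ge1$ starts an episode with probability $1-\gamma$, independently of the events. By (12), the first term is at most
$$C+2\sum_{j\ge0}\gamma^j\sum_{t<n}\mathsf E\,e(H_{t+j})\le C'+\frac{2n}{1-\gamma}\int e\,d\mu_n.\qquad\blacksquare$$

## Appendix C. Proof of Lemma 7

The process will follow a slowly varying waveform. It usually copies its last $z$-value. Occasionally, it reads its position on the waveform from the history and corrects that value. Because corrections are rare, each old event has little influence.

We choose a small absolute constant $\rho$, then a smaller absolute constant $\delta$ with $1/\delta$ an integer, and then a large constant $C_1$. Put
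$$k=\lceil C_1L^{\beta-1}\rceil,\qquad T=\lfloor L/k\rfloor,\qquad P=\lfloor e^{T/20}\rfloor.$$
Let $L$ be the least integer for which $T\ge\delta^{-2}\log n$. Then $L\asymp(\log n)^{1/(2-\beta)}$ and $P\ge2n$, while $k\to\infty$ and $k/L\to0$. In this appendix, $c,C,c_0,C_0$ are absolute and do not depend on $\delta$ or $C_1$.

*Step 1: the waveform.* There are signs $(b_i)_{i\in\mathbb Z/P}$ such that, for all $i\ne i'$,
$$\#\{1\le j\le T:\ b_{i-j}\ne b_{i'-j}\}\ge T/4.\tag{13}$$
To see this, choose the signs at random. The edges $\{i-j,i'-j\}$, $1\le j\le T$, form a forest. Indeed, a cycle would place a coset of a nontrivial subgroup inside an interval of length $T\le P/2$. The $T$ comparisons are therefore independent and fair. By Hoeffding's inequality, (13) fails for some pair with probability at most $P^2e^{-T/8}<1$.

On the circle $\mathbb R/(Pk\mathbb Z)$, with distance $|u-v|$, define
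$$\varphi(u)=b_{\lfloor u/k\rfloor}\sin^4(\pi u/k),\qquad\Gamma(u)=(\varphi(u-j))_{j\ge1}.$$
The function $\varphi$ is twice continuously differentiable, with $|\varphi'|\le C_0/k$ and $|\varphi''|\le C_0/k^2$. Also, $\Gamma(u+1)=(\varphi(u),\Gamma(u))$.

Let $\langle z,z'\rangle=\sum_j\omega_jz_jz'_j$, with norm $\|\cdot\|_2\ge\|\cdot\|_1$. We claim that
$$c_0\min\Big(1,\frac{|u-v|}k\Big)\le\|\Gamma(u)-\Gamma(v)\|_1\le\|\Gamma(u)-\Gamma(v)\|_2\le C_0\frac{|u-v|}k.\tag{14}$$
Only the first inequality needs proof. Write $v-u=(d+\theta)k$, with $d\in\mathbb Z/P$ and $|\theta|\le1/2$. Note that $\omega_j\ge1/(16L)$ for $j\le2L$.

The sequence $j\mapsto|\varphi(u-j)|-|\varphi(v-j)|$ has period $k$. Its first normalized Fourier coefficient has modulus $\frac12|\sin\pi\theta|\ge|\theta|$. Summing over $T$ periods gives $\|\Gamma(u)-\Gamma(v)\|_1\ge c|\theta|$, which settles the case $d=0$.

If $d\ne0$, then (13) gives $\|\Gamma(u)-\Gamma(u+dk)\|_1\ge c$. The distance is then at least $\max(c|\theta|,\,c-C_0|\theta|)$, which is bounded below. This proves (14).

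Take the points $\Gamma(ik)$, $i\in\mathbb Z/P$, as centres, and require $3\rho<c_0$. This gives property 1.

*Step 2: reading the position.* Call $u$ a *phase* of $z\in[-1,1]^{\mathbb N}$ if
$$\|z-\Gamma(u)\|_2\le\rho\qquad\text{and}\qquad\langle z-\Gamma(u),\Gamma'(u)\rangle=0.$$
If $z$ is within $\|\cdot\|_2$-distance $\rho$ of the curve $\Gamma$, a nearest point gives a phase. For small enough $\rho$, any phases $u$ of $z$ and $v$ of $z'$ satisfy
$$\min(1,|u-v|/k)\le C\|z-z'\|_1.\tag{15}$$

This is immediate if $\|z-z'\|_1\ge\rho$. Otherwise, (14) gives $|u-v|\le3\rho k/c_0$. Put $\Psi(w)=\langle\Gamma(w)-z,\Gamma'(w)\rangle$. By (14), $\|\Gamma'(w)\|_2\ge c_0/k$. So, for $w$ between $u$ and $v$,
$$\Psi'(w)=\|\Gamma'(w)\|_2^2+\langle\Gamma(w)-z,\Gamma''(w)\rangle\ge\frac{c_0^2-C_0(1+3C_0/c_0)\rho}{k^2}\ge\frac{c_0^2}{2k^2},$$
where we fix $\rho$ small enough for the last inequality. Now $\Psi(u)=0$, and
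$$|\Psi(v)|=|\langle z'-z,\Gamma'(v)\rangle|\le C_0\|z-z'\|_1/k.$$
This proves (15).

In particular, phases are unique. The map sending $z$ to the value of $\varphi$ at its phase is $C$-Lipschitz in $\|\cdot\|_1$. By McShane's extension formula followed by clipping, it extends to a $C$-Lipschitz function $F:[-1,1]^{\mathbb N}\to[-1,1]$.

*Step 3: the event kernel.* Let $\mathcal Z=[-1,1]\cap\delta\mathbb Z$. The new $y$-component is an independent fair bit, which gives property 2.

With probability $p=1/(\delta^2k)$, *refresh* the $z$-component by rounding $F(z)$ randomly and without bias to a neighbouring point of $\mathcal Z$. Otherwise, copy $z_1$.

Rounding is $1/\delta$-Lipschitz in total variation. Thus, if $z_1=z'_1$, the next-event laws differ by at most
$$\frac{Cp}\delta\|z-z'\|_1\le\frac{2C}{\delta^3k}\sum_{j:\,z_j\ne z'_j}\omega_j.$$
By (8), this gives (A2) for large enough $C_1$. If $z_1\ne z'_1$, then (A2) holds because $N_1\ge1$.

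*Step 4: the process follows the curve.* Let $Z_0$ be $\Gamma(0)$ rounded to $\mathcal Z$, and choose the initial bits arbitrarily. Let $D_t$ be the $\|\cdot\|_2$-distance from $Z_t$ to the curve. Write $u_t$ for its phase when $D_t\le\rho$, and write $Z_{t+1}=(\zeta_t,Z_t)$. Comparing $Z_{t+1}$ with $\Gamma(u_t+1)$ gives
$$D_{t+1}^2\le\Big(1-\frac1L\Big)D_t^2+\frac1L|\zeta_t-\varphi(u_t)|^2.\tag{16}$$

The weights are geometric, so $u_t+1$ is a phase of $(\varphi(u_t),Z_t)$. That sequence is within $\|\cdot\|_1$-distance $2/L$ of $Z_{t+1}$. Whenever $D_t,D_{t+1}\le\rho$, (15) therefore gives
$$|u_{t+1}-u_t-1|\le Ck/L\le\tfrac12.\tag{17}$$

Divide time into cells of length $\lfloor\delta k\rfloor$. Call a time *stale* if it lies in the first cell, or if the preceding cell contains no refresh. Cells contain no refresh independently, each with probability at most $e^{-1/(2\delta)}\le\delta$. Put
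$$Y_t=\sum_{t'=0}^t\omega_{t-t'+1}\mathbf 1\{t'\text{ is stale}\}.$$
In this sum, each cell has weight at most $\delta/T$, and the total weight is at most one. Hoeffding's inequality gives $\mathsf P(Y_t>3\delta)\le e^{-2\delta^2T}\le n^{-2}$. So, with probability at least $1/2$, we have $Y_t\le3\delta$ for every $t<n$.

On this event, we prove by induction that $D_t\le\rho/4$ for all $t\le n$. Initially $D_0\le\delta$. Suppose that the claim holds through time $t$. If $t'\le t$ is not stale, its last refresh occurred at most $2\delta k$ steps earlier. By (17) and the bound on $\varphi'$, we have $|\zeta_{t'}-\varphi(u_{t'})|\le C\delta$. At stale times this difference is at most $2$. Iterating (16) gives
$$D_{t+1}^2\le C\delta^2+4Y_t\le C\delta^2+12\delta\le\rho^2/16,$$
once $\delta$ is small enough. This completes the induction.

*Step 5: visits to the centres.* On the same event, the phase advances by between $1/2$ and $3/2$ at every step. It covers less than half of the circle before time $n$.

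For at least $cn$ times, the phase is within $\rho k/(4C_0)$ of a multiple of $k$. At each of these times, (14) places $Z_t$ within $\rho/2$ of a centre.

Conversely, if $Z_t$ is within $\rho$ of $\Gamma(ik)$, then (14) gives $|u_t-ik|\le k$. For each $i$, this happens at most $4k+1\le L$ times. This proves property 3. $\blacksquare$
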